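# HOW MANY ROTATIONS REPLACE A MODULUS? EXACT INTERACTIONS OF CATEGORICAL FEATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Factorization machines model an interaction among categorical features as a product of embedding values. Rotative factorization machines place every feature on the unit circle instead, so that an interaction becomes a rotation of modulus one. We ask how many rotations are needed to recover the discarded moduli exactly. The answer depends on the arithmetic of the embedding table. Define the *modulus dimension* of a field as the least number of factors whose subproducts give all its absolute values, up to a common scale. Let $K$ be the sum of these dimensions over the $m$ fields. We construct an exact representation with $K+1$ rotations and positive weights. We then prove that this is optimal up to an additive error that is polynomial in the largest modulus dimension and independent of $m$. Hence, as $m$ grows, a field with $n$ values costs $\lceil\log_2 n\rceil$ rotations if the values form a geometric progression, about $n/\ln n$ if they are $1,\dots,n$, and $n-1$ if they are drawn from a continuous distribution. The lower bound shows that a shorter representation would place many rotations on algebraic curves of low degree, and that such curves cannot pass through the embedding tables.

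## 1 INTRODUCTION

Predictive models for categorical data, such as those used for click-through rate prediction, rely on interactions among features. The usual interaction term is a product $e_1(x_1)\cdots e_m(x_m)$, where $e_j(x_j)$ is read from the embedding table of the $j$-th field (Rendle, 2010). Such products can grow exponentially with the order $m$.

The Rotative Factorization Machine (**RFM**; Tian et al., 2024) prevents this growth by storing only angles. Its interaction terms are rotations $\exp(i\sum_j\theta_j(x_j))$. Its authors give an error bound for imitating a product by a rotation. They also observe that the fixed modulus may restrict capacity, and add a network that learns a modulus afterwards. This leaves open how much capacity is lost, since a sum of rotations can already have varying modulus.

We measure the loss by the least number of rotations whose linear combination equals a given product. Every bounded value is, up to scale, the average of two points of the unit circle, so $2^m$ rotations suffice. General bounds on linear dependencies among product tensors give a lower bound of $m+1$ (Lovitz & Petrov, 2021). Neither bound uses the particular numbers stored in the tables.

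We show that these numbers decide the answer. We attach to each table an integer $\kappa_j$, its **modulus dimension**, and prove that the number of rotations is $\sum_j\kappa_j$ up to an error independent of $m$. For example, multiplying many integers from $\{1,\dots,n\}$ takes about one rotation per field for each prime up to $n$. To our knowledge, this cost has not previously been determined for finite vocabularies. The lower bound allows arbitrary angles, arbitrary complex weights and a different table in each field.

## 2 PRELIMINARY

The $j$-th field has a finite vocabulary $\mathcal X_j$. Element-wise products act on each embedding coordinate separately, so we fix one coordinate. A *table* is then a nonzero vector $e_j\in\mathbb C^{\mathcal X_j}$. Write $\mathbb T$ for the unit circle. A *rotation* is a function $\prod_j u_j(x_j)$ with $u_j\in\mathbb T^{\mathcal X_j}$. The **rotation rank** $\rho$ is the least $r$ for which

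$$\prod_{j=1}^m e_j(x_j)=\sum_{k=1}^r c_k\prod_{j=1}^m u_{j,k}(x_j)\quad\text{for all }x,\qquad c_k\in\mathbb C,\quad u_{j,k}\in\mathbb T^{\mathcal X_j}. \tag{1}$$

For real tables, $\rho_{\mathbb R}$ is the least $r$ for which the product equals $\sum_{k=1}^r c_k\cos\big(\sum_j\theta_{j,k}(x_j)\big)$ with real weights and angles. Euler's formula gives $\rho\le2\rho_{\mathbb R}$.

Eq. 1 is the complex rotation model of RFM followed by a linear read-out. It includes *field-aware* and *instance-aware* orders, because an order that depends only on $x_j$ can be absorbed into the angle. Conversely, any $r$ rotations are realized by $r$-dimensional angular embeddings with all orders equal to one. Our lower bound concerns this model. It does not cover RFM's self-attentive layer or its nonlinear amplification network.

## 3 METHODOLOGY

We first define the modulus dimension (Section 3.1), then turn it into a short sum of rotations (Section 3.2), and finally state the matching lower bound (Section 3.3).

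### 3.1 MODULUS DIMENSION OF A FIELD

For a nonzero vector $v$, let $\kappa(v)$ be the least $k\ge0$ for which there are $M>0$ and factors $w_1,\dots,w_k\in[0,1]$, not necessarily distinct, such that every entry satisfies

$$|v(x)|=M\prod_{l\in I(x)}w_l\quad\text{for some } I(x)\subseteq\{1,\dots,k\}. \tag{2}$$

If $v$ has no zero entry, this is the least dimension of a Hilbert cube (a translated set of subset sums) containing the numbers $\log|v(x)|$. Rescaling $v$ does not change $\kappa(v)$, and a shortest list has all $w_l<1$. If $v$ has $n$ distinct absolute values, then

$$\lceil\log_2n\rceil\le\kappa(v)\le n-1. \tag{3}$$

The left inequality counts subsets. For the right one, take $M=\max_x|v(x)|$ and use one factor for each smaller value. We write $\kappa_j=\kappa(e_j)$ and $K=\sum_j\kappa_j$.

### 3.2 ROTATIONS WITH A SHARED PARAMETER

**Replacing Factors by Angles.** For $w\in[0,1)$, the Blaschke factor

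$$b_w(z)=\frac{z+w}{1+wz}$$

equals $w$ at $z=0$ and has modulus one on $\mathbb T$. Using Eq. 2 with $\kappa_j$ factors, write $e_j(x)=M_j\,\omega_j(x)\prod_{l\in I_j(x)}w_{j,l}$ with $|\omega_j(x)|=1$. For $\zeta\in\mathbb T$, define

$$u_{j,\zeta}(x)=\omega_j(x)\prod_{l\in I_j(x)}b_{w_{j,l}}(\zeta)\in\mathbb T. \tag{4}$$

**Exact Averaging.** All fields share the parameter $\zeta$. Let $B$ be the product of all $K$ functions $b_{w_{j,l}}$, and let $\mathcal N$ be the set of $\zeta\in\mathbb T$ with $\zeta B(\zeta)=-1$. This set has $K+1$ elements, and

$$\prod_je_j(x_j)=\Big(\prod_jM_j\Big)\sum_{\zeta\in\mathcal N}\lambda_\zeta\prod_ju_{j,\zeta}(x_j),\qquad \lambda_\zeta=\Big(1+\sum_{j,l}\frac{1-w_{j,l}^2}{|1+w_{j,l}\zeta|^2}\Big)^{-1}. \tag{5}$$

The weights $\lambda_\zeta$ are positive and sum to one. *The proof is in Appendix A.1.*

### 3.3 DISCUSSION

Eq. 5 uses very special angles. Our main result is that arbitrary angles can save only a bounded number of terms, however many fields there are.

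**Theorem 3.1.** *Let $q\ge2$ be an integer with $\kappa_j\le q$ for all $j$. Then*

$$K-640\,q^{17}\ \le\ \rho\ \le\ K+1.$$

*For real tables, $(K-640q^{17})/2\le\rho_{\mathbb R}\le\lfloor K/2\rfloor+1$. If every $\kappa_j\le1$, both upper bounds are equalities. The proof is in Appendix A.4.*

In particular, if all fields use the same table $v$, then

$$\lim_{m\to\infty}\rho/m=\kappa(v).$$

Thus the cost per field is always an integer. The signs and phases of the entries do not affect it.

Some error term is unavoidable, since a single field has $\rho\le2$ whatever its modulus dimension. We have not optimized the exponent $17$. When $m$ is small compared with $q^{16}$, the lower bound is vacuous and the theorem does not determine $\rho$. The upper bound holds at every size. Table 1 compares the bounds.

Table 1: Bounds on $\rho$ for $m$ fields of modulus dimension $\kappa\ge1$.

| Method | Lower bound | Upper bound |
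|---|---|---|
| Product-to-sum expansion | – | $2^m$ |
| Splitting theorem (Lovitz & Petrov, 2021) | $m+1$ | – |
| Theorem 3.1 | $\kappa m-O(\kappa^{17})$ | $\kappa m+1$ |

## 4 CASE STUDY

**Types of Tables.** Table 2 lists the cost per field for four families, with $\pi(n)$ the number of primes up to $n$. The entries are proved in Appendix A.5. The second and fourth rows show that an arbitrarily small perturbation of a table can raise its exact cost from $\lceil\log_2n\rceil$ to $n-1$.

Table 2: Rotations per field as $m\to\infty$.

| Embedding values | $\lim\rho/m=\kappa$ |
|---|---|
| $\{0,1\}$ or $\{-1,0,1\}$ | $1$ |
| $1,w,\dots,w^{n-1}$ with $0<w<1$ | $\lceil\log_2n\rceil$ |
| $1,2,\dots,n$ | between $\pi(n)$ and $\pi(n)+\sqrt n$ |
| $n$ independent samples from a density on $\mathbb R$ | $n-1$ almost surely |

**A Small Instance.** Take two fields with $x_j\in\{0,1\}$ and $e_j(x_j)=2^{-x_j}$. With $\psi=\arccos(3/4)$, Eq. 5 reads

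$$2^{-x_1}2^{-x_2}=\tfrac17\cos\big(\pi(x_1+x_2)\big)+\tfrac67\cos\big(\psi(x_1+x_2)\big).$$

**Benchmark Sizes.** The Criteo data used for RFM has 39 fields and 1,327,180 features. The product-to-sum expansion of its full interaction has $2^{38}\approx2.7\times10^{11}$ cosines. By Eq. 3 and Theorem 3.1, at most 663,571 are needed for any real tables. If the entries are signed 8-bit integers, then $\kappa_j\le39$ and 761 cosines suffice. If the absolute values lie on a geometric scale with 128 levels, 137 suffice. These three counts are upper bounds.

## 5 RELATED WORK

**Feature Interaction Models.** EulerNet (Tian et al., 2023) uses complex features with both phase and modulus, while RFM (Tian et al., 2024) keeps only the phase in its interaction layers. The comparison with products in the RFM paper is approximate, and it gives no lower bound on the number of rotations. Lin et al. (2017) study multiplication by shallow networks whose pre-activations are linear in real inputs. Our angles are arbitrary look-up tables.

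**Dependencies among Product Tensors.** The closest lower bounds come from the Kneser theorem for products of codes (Mirandola & Zémor, 2015) and the splitting theorem (Lovitz & Petrov, 2021). Li & Liu (2026) give sharp symmetric and partially symmetric versions. Applied to a shortest representation, these results give $r\ge1+\sum_j(d_j-1)$, where $d_j=\dim\operatorname{span}_k u_{j,k}$. Every table lies in the span of two unimodular vectors, so by themselves they cannot distinguish the rows of Table 2. We use the splitting theorem as an ingredient. The principle that small dependent sets lie on low-degree varieties belongs to Cayley–Bacharach theory (Levinson & Ullery, 2021; Banerjee, 2024). Bachoc et al. (2018) relate small products of subspaces to curves.

**Borrowed Techniques.** The averaging rule behind Eq. 5 is classical rational Szegő quadrature (Clark, 1972; Bultheel et al., 1999). Placing product tensors on one rational curve is also the idea behind the extremal examples of Derksen (2013) and Li & Liu (2026). Lemma A.4 adapts the minimizer argument of Petridis (2012), which Lecouvey (2014) carried over to subspaces. Lemma A.5 uses Kronecker's classical parametrization trick. The last step of the main proof uses the multiplicativity of flattening bounds (Christandl et al., 2018). The modulus dimension is a multiplicative variant of the minimum generating set of Collins et al. (2007).

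## 6 CONCLUSION

We determined the number of rotations needed to express a product of categorical embeddings exactly, up to an error independent of the number of fields. Each field costs its modulus dimension, and an explicit formula with positive weights attains this rate. It remains open to find the true size of the error term, and to decide whether self-attentive rotations lower the rate on a fixed vocabulary.

# A THEORETICAL ANALYSIS

## A.1 EXACT AVERAGING

We include a proof of the quadrature rule for completeness.

**Lemma A.1.** *Let $w_1,\dots,w_K\in[0,1)$, $Q(z)=\prod_l(1+w_lz)$ and $B=\prod_lb_{w_l}$. The equation $\zeta B(\zeta)=-1$ has $K+1$ solutions on $\mathbb T$. With the weights of Eq. 5, every function $g=p/Q$, where $p$ is a polynomial of degree at most $K$, satisfies $g(0)=\sum_\zeta\lambda_\zeta g(\zeta)$.*

*Proof.* Put $H(z)=zB(z)$. On $\mathbb T$,

$$\frac{zH'(z)}{H(z)}=1+\sum_l\frac{1-w_l^2}{|1+w_lz|^2}>0.$$

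So the argument of $H$ increases strictly along $\mathbb T$. Its total increase is $2\pi(K+1)$, which gives $K+1$ distinct solutions. These are all the roots of the polynomial $Q(1+H)$, which has degree $K+1$.

The function $g/(z(1+H))=p/(zQ(1+H))$ is $O(z^{-2})$ at infinity, so its residues sum to zero. The residue at $0$ is $g(0)$. The residue at a solution $\zeta$ is $g(\zeta)/(\zeta H'(\zeta))=-\lambda_\zeta g(\zeta)$. $\square$

Every subproduct of the $K$ Blaschke factors has the form $p/Q$ with $\deg p\le K$. Applying the lemma to the subproduct selected by $x$ proves Eq. 5. The empty subproduct gives $\sum_\zeta\lambda_\zeta=1$. Hence $\rho\le K+1$.

For real tables, choose $\omega_j(x)=\pm1$. Conjugate nodes then give conjugate rotations with equal weights, and each such pair forms one cosine. Since $H(1)=1$, at most one node is real. Hence $\rho_{\mathbb R}\le\lceil(K+1)/2\rceil=\lfloor K/2\rfloor+1$.

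## A.2 PRODUCTS OF SUBSPACES

For a set $S$ of fields, put $e_S=\bigotimes_{j\in S}e_j$, $u_{S,k}=\bigotimes_{j\in S}u_{j,k}$ and $\kappa(S)=\sum_{j\in S}\kappa_j$. Let $\rho(S)$ be the rotation rank of $e_S$, with $\rho(\emptyset)=1$. We write $[r]=\{1,\dots,r\}$.

**Lemma A.2.** *Suppose $e_J=\sum_{k=1}^rc_ku_{J,k}$, $S\subseteq J$ and $G\subseteq[r]$. If $e_S\notin\operatorname{span}\{u_{S,k}:k\in G\}$, then $\rho(J\setminus S)\le r-|G|$. Consequently, deleting fields never increases $\rho$, and $\rho(J)\ge|J|+1$ if $\kappa_j\ge1$ for all $j\in J$.*

*Proof.* Apply to the fields in $S$ a linear functional that equals $1$ on $e_S$ and vanishes on $u_{S,k}$ for $k\in G$. This expresses $e_{J\setminus S}$ using the other $r-|G|$ rotations.

Taking $G=\emptyset$ gives monotonicity. If $\kappa_j\ge1$, then $e_j$ is not a multiple of a unimodular vector. So $S=\{j\}$ and $|G|=1$ give $\rho(J)\ge\rho(J\setminus\{j\})+1$. $\square$

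A finite family of nonzero vectors is *connected* if it cannot be partitioned into two nonempty subfamilies whose spans meet only in $0$. Every finite family of nonzero vectors can be partitioned into connected parts whose spans form a direct sum. A minimal linearly dependent family is connected. We use the following published result, which is trivial for a single tensor or a single factor.

**Lemma A.3** (Lovitz & Petrov, 2021, Theorem 4). *If a finite family of nonzero product tensors $y_{1,k}\otimes\cdots\otimes y_{p,k}$ is connected, then its span has dimension at least $1+\sum_{i=1}^p(d_i-1)$, where $d_i=\dim\operatorname{span}_k y_{i,k}$.*

For subspaces $A,V\subseteq\mathbb C^r$, let $AV$ be the span of the element-wise products of their vectors, and let $V^s$ be the $s$-fold product. We write $A|_G$ for the restriction of $A$ to the coordinates in $G$.

**Lemma A.4.** *Let $V$ contain the all-ones vector and be spanned by vectors without zero entries. Suppose $\dim AV=\dim A+\delta$ with $\delta<q$, and put $s=q^2$. Then some subspace $A'\subseteq A$ satisfies*

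$$\dim A-\dim A'<q^4,\qquad\dim A'V^s\le\dim A'+s\delta.$$

*Proof.* Let $\eta=q^{-3}$, and define $\phi(U)=\dim UV-(1+\eta)\dim U$ for subspaces $U\subseteq\mathbb C^r$. Since $(U+W)V=UV+WV$ and $(U\cap W)V\subseteq UV\cap WV$,

$$\phi(U+W)+\phi(U\cap W)\le\phi(U)+\phi(W).$$

Also $\phi(gU)=\phi(U)$ whenever $g$ has no zero entry.

Let $A'$ minimize $\phi$ among the subspaces of $A$. Then

$$-\eta\dim A'\le\phi(A')\le\phi(A)=\delta-\eta\dim A,$$

so $\dim A-\dim A'\le\delta q^3<q^4$.

Let $g$ have no zero entry and let $U$ be any subspace. Then $U\cap gA'=gW$ for some $W\subseteq A'$, and minimality gives $\phi(U\cap gA')\ge\phi(gA')$. Hence $\phi(U+gA')\le\phi(U)$. The space $A'V^i$ is obtained from $A'$ by adding spaces of the form $gA'$. Therefore

$$\phi(A'V^i)\le\phi(A')\le\delta-\eta\dim A'.$$

With $a_i=\dim A'V^i$, this reads $a_{i+1}-a_i\le\delta+\eta(a_i-a_0)$. If $i<s$ and $a_i-a_0\le i\delta$, the last term is less than $1$, so $a_{i+1}-a_i\le\delta$. Induction gives $a_s-a_0\le s\delta$. $\square$

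## A.3 CURVES THROUGH ROTATIONS

A *curve* is an irreducible closed algebraic subset of $\mathbb C^n$ of dimension one. We use Bézout's theorem and two standard facts. A curve of degree $\delta$ spans an affine space of dimension at most $\delta$. For $n\ge2$, its image under a generic linear map to $\mathbb C^2$ is a curve of the same degree. We also need the following.

**Separation.** *If $\Gamma$ is a curve of degree at most $\delta$ and $v\notin\Gamma$, there are linear forms $\ell_1,\ell_2$ and a polynomial $F$ of degree at most $\delta$ such that $F(\ell_1,\ell_2)$ vanishes on $\Gamma$ but not at $v$.*

Indeed, the closure of the cone over $\Gamma-v$ has dimension at most two. The kernel of a generic linear map $\ell:\mathbb C^n\to\mathbb C^2$ therefore meets it only in $0$. So $\ell(v)$ does not lie on the plane curve $\ell(\Gamma)$, and we let $F$ be the equation of that curve.

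For $Z\subseteq\mathbb C^n$, let $h_Z(s)$ be the dimension of the space of restrictions to $Z$ of polynomials of degree at most $s$.

**Lemma A.5.** *Let $1\le\delta<q$ and $s=q^2$. If a finite set $Z\subseteq\mathbb C^n$ satisfies $|Z|>2s^4$ and $h_Z(s)\le s\delta+1$, then some curve of degree at most $\delta$ contains at least $|Z|/(2s)$ points of $Z$.*

*Proof.* Choose a linear form $\ell$ that is injective on $Z$, and let $\tau=(\tau_1,\dots,\tau_n)$ be indeterminates. Over $\mathbb C(\tau)$, the functions $\ell(z)^a(\tau\cdot z)^b$ on $Z$ with $a+b\le s$ span a space of dimension at most $h_Z(s)<\binom{s+2}2$. So a nonzero polynomial in $\mathbb C(\tau)[X,Y]$ of degree at most $s$ vanishes at all the points $(\ell(z),\tau\cdot z)$.

One of its irreducible factors $P$, of degree $d\le s$, vanishes at no fewer than $d|Z|/s$ of these points. This number exceeds $d$ and $\ell$ is injective, so $P$ involves $Y$. Thus $P$ and $\partial_YP$ are coprime and have at most $d^2$ common zeros. We obtain $Z'\subseteq Z$ with $|Z'|\ge d|Z|/s-d^2$ on which $P$ vanishes and $\partial_YP$ does not.

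Clear denominators so that $P\in\mathbb C[\tau,X,Y]$. For $z\in Z'$, differentiating the identity $P(\tau,\ell(z),\tau\cdot z)=0$ with respect to $\tau_i$ gives

$$z_i=-\frac{\partial_{\tau_i}P}{\partial_YP}\big(\tau,\ell(z),\tau\cdot z\big).$$

Specialize $\tau$ to a complex vector at which none of these finitely many denominators vanishes. Then $Z'$ lies in the image of the plane locus $P=0$ under a rational map whose numerators and common denominator have degree at most $s$.

This locus has at most $d$ components. One of them accounts for at least $|Z|/s-d\ge|Z|/(2s)>s^3$ points of $Z'$. The closure $\Gamma$ of its image is a curve. It has degree at most $s^2$, since a hyperplane pulls back to an equation of degree at most $s$. By Bézout's theorem, every polynomial of degree at most $s$ that vanishes on $Z$ vanishes on $\Gamma$. Hence $h_\Gamma(s)\le s\delta+1$.

If $\deg\Gamma\ge\delta+1$, a generic projection to the plane would give

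$$h_\Gamma(s)\ge\binom{s+2}2-\binom{s-\delta+1}2=s\delta+1+s-\frac{\delta(\delta-1)}2>s\delta+1.$$

So $\deg\Gamma\le\delta$. $\square$

The next lemma connects the unit circle with the modulus dimension. It is a converse to the construction in Eq. 4.

**Lemma A.6.** *If a curve $\Gamma\subseteq\mathbb C^n$ of degree at most $\delta$ contains more than $2\delta^3$ points of $\mathbb T^n$, then every nonzero $v\in\Gamma$ satisfies $\kappa(v)\le\delta$.*

*Proof.* Let $\widetilde\Gamma$ be the compact Riemann surface that normalizes the projective closure of $\Gamma$. The coordinates are meromorphic functions $f_1,\dots,f_n$ on $\widetilde\Gamma$, none identically zero. For $P\in\widetilde\Gamma$, put

$$\varepsilon_P=\max\{0,-\operatorname{ord}_Pf_1,\dots,-\operatorname{ord}_Pf_n\}.$$

Then $\sum_P\varepsilon_P=\deg\Gamma\le\delta$. In particular, each $f_i$ has at most $\delta$ poles and hence at most $\delta$ zeros.

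*Reflection in the circle.* Choose a set $I$ of at most $\delta$ coordinates that parametrize the affine span of $\Gamma$. Fix any coordinate $i$ and let $I'=I\cup\{i\}$. Projection to the coordinates in $I'$ maps $\Gamma$ isomorphically onto a curve $\Gamma'$ of the same degree. By separation, $\Gamma'$ is the common zero set of polynomials $F$ of degree at most $\delta$.

For each such $F$, let $\overline F$ have the conjugate coefficients. The meromorphic function $\overline F\big((1/f_l)_{l\in I'}\big)$ has at most $\delta^2|I'|\le2\delta^3$ poles, counted with multiplicity. It vanishes above every point of $\Gamma\cap\mathbb T^n$, because there $1/f_l=\overline{f_l}$. So it vanishes identically.

Thus the coordinatewise map $z\mapsto1/\bar z$ preserves $\Gamma'$ wherever it is defined, and it induces an antiholomorphic involution $\sigma$ of $\widetilde\Gamma$. The coordinates in $I$ determine $\sigma$, so $\sigma$ does not depend on $i$. Hence, for all $i$ and $P$,

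$$f_i\circ\sigma=1/\overline{f_i},\qquad\operatorname{ord}_{\sigma P}f_i=-\operatorname{ord}_Pf_i,\qquad-\varepsilon_P\le\operatorname{ord}_Pf_i\le\varepsilon_{\sigma P}.$$

In particular, $\varepsilon_P=0$ when $\sigma P=P$. Put $W_P=\varepsilon_P+\varepsilon_{\sigma P}$. Summing $W_P$ once for each pair $\{P,\sigma P\}$ gives at most $\delta$.

*Reading off the factors.* Choose $p\in\widetilde\Gamma$ above $v$. Let $\mathcal P$ contain one point from each pair with $W_P>0$, other than the pair $\{p,\sigma p\}$. If $v$ has a zero entry, then $W_p\ge1$. So $\sum_{P\in\mathcal P}W_P$ is at most $\delta$ in general, and at most $\delta-1$ in that case.

Let $\mathcal G$ be the multiplicative group generated by the $f_i$ with $v_i\ne0$. Its elements have order zero at $p$ and $\sigma p$. If $g\in\mathcal G$ also has order zero at every point of $\mathcal P$, then it has no zeros or poles and is constant. The constant has modulus one, as we see by evaluating above a point of $\mathbb T^n$.

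Therefore the homomorphism $g\mapsto\log|g(p)|$ factors through $g\mapsto(\operatorname{ord}_Pg)_{P\in\mathcal P}$. A homomorphism from a subgroup of $\mathbb Z^{\mathcal P}$ to $\mathbb R$ extends to all of $\mathbb Z^{\mathcal P}$. So there are real numbers $\gamma_P$ with

$$\log|v_i|=\sum_{P\in\mathcal P}\gamma_P\operatorname{ord}_Pf_i\qquad\text{whenever }v_i\ne0.$$

Each summand equals the maximum of $\gamma_Py$ over $y\in[-\varepsilon_P,\varepsilon_{\sigma P}]$, minus $|\gamma_P|$ times an integer between $0$ and $W_P$. Thus Eq. 2 holds with $W_P$ copies of $\exp(-|\gamma_P|)$ for each $P\in\mathcal P$, together with the factor $0$ if $v$ has a zero entry. This uses at most $\delta$ factors. $\square$

## A.4 PROOF OF THEOREM 3.1

The upper bounds were proved in Appendix A.1. For the lower bounds, Lemma A.2 lets us delete the fields with $\kappa_j=0$. If all remaining $\kappa_j$ equal $1$, that lemma gives $\rho\ge K+1$. The lower bounds on $\rho_{\mathbb R}$ follow from $\rho\le2\rho_{\mathbb R}$. It remains to prove $\rho\ge K-C$, where $C=640q^{17}$.

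**Step 1: A Minimal Counterexample.** Suppose the bound fails. Let $J$ be an inclusion-minimal set of fields with $r:=\rho(J)<\kappa(J)-C$. By Lemma A.2,

$$r>|J|\ge\kappa(J)/q>640q^{16}. \tag{6}$$

Fix a representation $e_J=\sum_{k=1}^rc_ku_{J,k}$. In each field, choose a feature $x_j^0$ with $e_j(x_j^0)\ne0$. After rescaling the tables, rotations and weights, we may assume $e_j(x_j^0)=u_{j,k}(x_j^0)=1$ for all $j$ and $k$.

Let $V_j\subseteq\mathbb C^r$ be spanned by the vectors $(u_{j,k}(x))_{k\in[r]}$ for $x\in\mathcal X_j$. These vectors have no zero entries, and one of them is the all-ones vector. Put $V_S=\prod_{j\in S}V_j$, with $V_\emptyset$ the constant vectors. Equality of row and column rank gives

$$\dim V_S|_G=\dim\operatorname{span}\{u_{S,k}:k\in G\}.$$

For nonempty $S\subseteq J$, $G\subseteq[r]$ and $j\in J$, we claim:

* **(a)** If $|G|\ge\kappa(S)$, then $e_S\in\operatorname{span}\{u_{S,k}:k\in G\}$.
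* **(b)** $\dim V_S\le\kappa(S)$.
* **(c)** Fewer than $q$ indices $k$ share the same vector $u_{j,k}$.
* **(d)** If $|S|\ge q^4$ and $|G|\ge q^5$, then $\dim V_S|_G>q^4$.

If (a) failed, Lemma A.2 would give $\rho(J\setminus S)\le r-\kappa(S)<\kappa(J\setminus S)-C$, contradicting minimality.

For (b), choose a basis among the $u_{S,k}$ and delete a vector whose coefficient in $e_S$ is nonzero. The span of the rest misses $e_S$, so (a) gives $\dim V_S-1<\kappa(S)$.

Part (c) follows from (a) with $S=\{j\}$, because $e_j$ is not a multiple of a unimodular vector.

For (d), take $S'\subseteq S$ with $|S'|=q^4$. By (a), $e_{S'}$ is a combination of $\dim V_{S'}|_G$ rotations. This number exceeds $q^4$ by Lemma A.2, and $V_{S'}\subseteq V_S$.

**Step 2: Many Fields Add Too Few Dimensions.** Partition $J$ into blocks of $\lfloor r/(4q^2)\rfloor$ fields, with the last block possibly smaller. By Eq. 6 there are at most $9q^2$ blocks. Order each block. Let $S_j$ be the set of predecessors of $j$ in its block, and put

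$$\delta_j=\dim V_{S_j}V_j-\dim V_{S_j}\ge0.$$

Since $r$ is minimal, the $u_{J,k}$ are independent and every $c_k$ is nonzero. So $e_J,u_{J,1},\dots,u_{J,r}$ form a minimal dependent family, whose span has dimension $r$. Apply Lemma A.3 with one tensor factor for each block $L$:

$$r\ge1+\sum_L(\dim V_L-1)=1+\sum_{j\in J}\delta_j.$$

Thus $\sum_j(\kappa_j-\delta_j)>C$, and more than $C/q=640q^{16}$ fields have $\delta_j<\kappa_j$. At most $9q^6$ fields have $|S_j|<q^4$. We can therefore choose a set $T$ of $t=80q^9$ fields such that

$$\delta_j<\kappa_j\quad\text{and}\quad|S_j|\ge q^4\qquad\text{for all }j\in T.$$

**Step 3: A Curve That Misses the Table.** Fix $j\in T$. Write $A=V_{S_j}$, $V=V_j$, $\delta=\delta_j$ and $s=q^2$. By (b), $\dim A\le r/(4q)$.

Take $A'$ from Lemma A.4, and let $\Omega\subseteq[r]$ be the set of coordinates on which $A'$ does not vanish identically. The restriction of $A$ to $[r]\setminus\Omega$ is a quotient of $A/A'$, so it has dimension less than $q^4$. By (d), fewer than $q^5$ indices lie outside $\Omega$.

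For $k\in\Omega$, evaluation at $k$ defines nonzero functionals on $A'$ and on $V^s$. Consider their tensor products. Those with $k\in G$ span a space of dimension $\dim(A'V^s)|_G$. Partition $\Omega$ into sets $G_1,\dots,G_p$ that index connected parts whose spans form a direct sum, and put $h_i=\dim V^s|_{G_i}$. Lemma A.3 gives

$$\dim A'V^s=\sum_i\dim(A'V^s)|_{G_i}\ge\sum_i\big(\dim A'|_{G_i}+h_i-1\big)\ge\dim A'+\sum_i(h_i-1).$$

By Lemma A.4,

$$\sum_i(h_i-1)\le s\delta<q^3,\qquad p\le\dim A'V^s\le\frac r{4q}+q^3.$$

If $h_i=1$, then $u_{j,k}$ is the same for all $k\in G_i$, so $|G_i|<q$ by (c). These parts cover at most $r/4+q^4$ indices. The other parts therefore cover at least $3r/4-q^4-q^5\ge r/2$ indices, and there are at most $s\delta$ of them. Hence $\delta\ge1$, and some part $G$ satisfies

$$|G|\ge\frac r{2q^3},\qquad\dim V^s|_G\le s\delta+1.$$

Let $Z=\{u_{j,k}:k\in G\}$. Since $V$ contains the constants, $h_Z(s)=\dim V^s|_G$. By (c) and Eq. 6, $|Z|\ge r/(2q^4)>2s^4$. Lemma A.5 gives a curve $\Gamma_j$ of degree at most $\delta_j$ that contains at least

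$$\beta r\text{ points of }Z,\qquad\text{where }\beta=\frac1{4q^6}.$$

These points are unimodular, and $\beta r>2q^3$. Since $\kappa(e_j)>\delta_j$, Lemma A.6 shows that $e_j\notin\Gamma_j$.

**Step 4: Too Many Curves Miss Their Tables.** For $j\in T$, separation gives $\ell_1,\ell_2$ and $F$ of degree at most $q-1$ such that $F(\ell_1,\ell_2)$ vanishes on $\Gamma_j$ but not at $e_j$. Let $\Pi_d$ be the space of polynomials in $X,Y$ of degree at most $d$, and put $N=\dim\Pi_{q-1}\le q^2$. For $z\in\mathbb C^{\mathcal X_j}$ with $z_0=z(x_j^0)$, define

$$R_j(z):\Pi_{q-2}\oplus\Pi_{q-2}\oplus\mathbb C\to\Pi_{q-1},$$

$$R_j(z)(g_1,g_2,c)=\big(z_0X-\ell_1(z)\big)g_1+\big(z_0Y-\ell_2(z)\big)g_2+c\,z_0F.$$

This map depends linearly on $z$. When $z_0=1$, its first two terms range over exactly those polynomials in $\Pi_{q-1}$ that vanish at $(\ell_1(z),\ell_2(z))$. So $R_j(e_j)$ has rank $N$, while $R_j(u_{j,k})$ has rank $N-1$ if $u_{j,k}\in\Gamma_j$. Every $R_j(u_{j,k})$ has rank at most $N$.

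Let $\mu(k)$ be the number of $j\in T$ with $u_{j,k}\in\Gamma_j$. Step 3 gives $\sum_k\mu(k)\ge\beta rt$, and $\mu(k)\le t$ for every $k$. So at least $\beta r/2$ indices have $\mu(k)\ge\beta t/2=10q^3$. By Eq. 6, $\beta r/2>80q^{10}=qt$. Choose a set $G$ of $qt$ such indices.

Since $|G|\ge\kappa(T)$, property (a) gives $e_T=\sum_{k\in G}c'_ku_{T,k}$ for some weights $c'_k$. Applying the linear map $\bigotimes_{j\in T}R_j$ yields

$$\bigotimes_{j\in T}R_j(e_j)=\sum_{k\in G}c'_k\bigotimes_{j\in T}R_j(u_{j,k}).$$

Matrix rank is subadditive, and it is multiplicative under tensor products. Comparing ranks and dividing by $N^t$, we obtain

$$1\le qt\Big(1-\frac1N\Big)^{10q^3}\le80q^{10}\exp(-10q)\le80\exp(-10)<1.$$

This contradiction proves the theorem. $\square$

## A.5 MODULUS DIMENSIONS IN THE CASE STUDY

The first row of Table 2 follows from Eq. 3. For the geometric progression, binary expansion of the exponents shows that the factors $w^{2^i}$ with $0\le i<\lceil\log_2n\rceil$ suffice. Eq. 3 gives the matching lower bound.

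For the last two rows, note that all ratios of nonzero absolute values in Eq. 2 lie in the multiplicative group generated by the nonzero $w_l$. So $\kappa$ is at least the rank of the group generated by these ratios. For $n$ independent samples from a density, that rank is almost surely $n-1$, because each of the countably many nontrivial multiplicative relations has probability zero. For $1,\dots,n$, the rank is $\pi(n)$.

Conversely, expanding prime exponents in binary writes each integer up to $n$ as a product of distinct numbers $p^{2^i}\le n$ with $p$ prime. Let $M$ be the product of all these numbers, and take their reciprocals as factors. Those with $i\ge1$ are perfect squares, so there are at most $\pi(n)+\sqrt n$ factors.

For $n=128$, the list consists of 31 primes and the numbers $4,9,16,25,49,81,121$. Adding the factor $0$ gives $\kappa\le39$ for signed 8-bit integers. $\square$
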